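# COMPARISON OF BANDIT ARMS AND THE EXISTENCE OF BREAK-EVEN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

One of two independent arms is observed at each stage, and observations are discounted by a nonincreasing sequence of finite horizon. Call one prior more attractive than another if substituting it never turns an optimal strategy away from the arm, whatever the competing arm and the discount sequence. We characterize this relation for arbitrary priors with finite means. It is a nested stochastic order, generated by convex increasing sets, on the future posterior means. As a consequence we obtain a necessary and sufficient condition for a prior to have break-even observations, whose existence Chattopadhyay proved for Dirichlet process priors. We also list all comparable pairs of Dirichlet priors, show that knowing less about an arm with a given mean is never an advantage against every competitor, and show that with three arms no nontrivial comparison holds.

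AMS *subject classifications.* Primary 62L05; secondary 62C10, 60E15.

*Key words and phrases.* Two-armed bandits, break-even observation, Dirichlet process, Pólya tree, stochastic order.

## 1. Introduction.

An arm is an exchangeable sequence $X_1,X_2,\dots$ of real observations with $E|X_1|<\infty$. We identify it with the prior $\Pi$ on their unknown distribution. Write $\mu(\Pi)=EX_1$, and let $\Pi_x$ be the posterior given $X_1=x$.

In the bandit $(\Pi,Q;A)$, one of the independent arms $\Pi$ (arm 1) and $Q$ (arm 2) is selected at each of $N$ stages, in the light of past results. The observation at stage $t$ has weight $a_t$, and the expected weighted sum is to be maximized. Every discount sequence $A=(a_1,\dots,a_N)$ in this paper satisfies $a_1\ge\dots\ge a_N>0$, with $N$ finite but arbitrary. Let $W^i$ be the largest expected payoff among strategies that begin with arm $i$, and let $\Delta=W^1-W^2$. Arm 1 is optimal if $\Delta\ge0$ and uniquely optimal if $\Delta>0$.

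Optimal strategies can seldom be written down, so much of the theory consists of comparisons. These say that some change in a prior, such as a larger past observation, favors the arm regardless of its competitor.

DEFINITION 1. A pair $(Q,A)$ is a *reversal* for $(\Pi,\Pi')$ if
$$\Delta(\Pi,Q;A)<0<\Delta(\Pi',Q;A).$$
If there is no reversal, $\Pi$ is *at least as attractive* as $\Pi'$, written $\Pi\succeq\Pi'$.

We determine this relation in terms of the following objects.

DEFINITION 2. Let $E_1=\mathbb R$. Let $E_{n+1}$ be the set of probability measures on $E_n$ with finite first moment, with the Kantorovich metric. Each $E_n$ is convex, complete and separable. The *profiles* $\rho_n(\Pi)\in E_n$ are given by
$$\rho_1(\Pi)=\mu(\Pi),\qquad \rho_{n+1}(\Pi)=\text{the law of }\rho_n(\Pi_{X_1}).$$
Give $E_1$ its usual order. In $E_{n+1}$, write $u\ge u'$ if $u(C)\ge u'(C)$ for every closed, convex, increasing set $C\subset E_n$. Here *increasing* means that $w\in C$ whenever $w\ge w'$ for some $w'\in C$.

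Our main result, Theorem 2.1, is that
$$\Pi\succeq\Pi'\quad\text{if and only if}\quad \rho_n(\Pi)\ge\rho_n(\Pi')\text{ for all }n .$$
The hard direction is necessity. We find a family of functionals that determines the order, and for each one we construct a competing arm and a discount sequence for which $\Delta$ approximates that functional.

Three groups of results follow.

*Break-even observations.* A break-even observation is a threshold above which the last observation makes its arm optimal, and below which it makes the other arm optimal. Theorem 3.1 shows that such thresholds always exist exactly when raising an observation cannot lower any later posterior mean, with later observations held at fixed predictive quantiles. If they exist against two-valued arms with beta priors, they exist against all arms.

*The appeal of a less known arm.* Comparable priors with equal means have the same profiles (Corollary 2.1). Theorem 3.2 gives all comparable pairs of Dirichlet priors explicitly. In particular, any reduction of the prior weight of a nondegenerate Dirichlet arm drives the optimal strategy away from it in some Dirichlet bandit.

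*Three arms.* With two competitors, any two priors with different profiles can be reversed (Theorem 4.1).

The earlier comparisons for choices in two-armed bandits are sufficient conditions. Bernoulli arms are treated by Berry (1972) and Berry and Fristedt (1985). Clayton and Berry (1985) obtain break-even observations for a Dirichlet arm against a known arm, and Chattopadhyay (1994) does so for two Dirichlet arms. Likelihood ratio conditions appear in Rieder and Wagner (1991) and Yu (2011b), and beta-Stacy priors in Peluso, Mira and Muliere (2017). Gittins and Wang (1992) and Yu (2011a, b) show that a smaller prior weight raises the Gittins index and the value of the bandit. Chattopadhyay's numerical results suggest that it also raises $\Delta$. Our results show that this is not a general principle.

The question is modeled on the comparison of experiments of Blackwell (1953). Profiles are nested distributions in the sense of Hoover and Keisler (1984) and Pflug (2010). Comparison on convex increasing subsets of $\mathbb R^k$ goes back to Levhari, Paroush and Peleg (1975). Our test functionals resemble the real-valued formulas of Desharnais, Gupta, Jagadeesan and Panangaden (2004).

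The necessity proofs use nonuniform discount sequences. We do not determine the order obtained from uniform discounting alone. Nor do we address Berry's (1972) conjecture, which concerns the choice between two arms of equal mean in the same bandit.

## 2. Comparison of arms.

Write $x^+=\max(x,0)$, $x^-=\min(x,0)$ and $A^t=(a_{t+1},\dots,a_N)$.

For $u\in E_{n+1}$ define $\bar u\in E_n$ as follows. If $n=1$ it is the mean of $u$, and otherwise it is the image of $u$ under $w\mapsto\bar w$. This map sends $\rho_{n+1}(\Pi)$ to $\rho_n(\Pi)$. By induction it is affine, 1-Lipschitz and order preserving. For the last property, note that the inverse image of a closed convex increasing set under such a map is again a set of that kind.

Through these maps we regard a function on $E_n$ as a function on each later space, and through $\rho_n$ as a function of a prior. The identity on $E_1$ is then the mean $\mu$. Put
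$$Tf(u)=\int f(w)\,u(dw).$$
Thus $Tf(\Pi)=Ef(\Pi_{X_1})$ and $T\mu=\mu$. Since $u$ has a finite first moment, pointwise limits of uniformly Lipschitz functions may be taken under $T$. We use this repeatedly.

Let $Q'$ be the random posterior of $Q$ after one observation, and let $W=\max(W^1,W^2)$. The optimality equations are
$$
\begin{aligned}
W^1(\cdot,Q;A)&=a_1\mu+TW(\cdot,Q;A^1),\\
W^2(\cdot,Q;A)&=a_1\mu(Q)+EW(\cdot,Q';A^1).
\end{aligned}\tag{2.1}
$$
They define $W^i(\cdot,Q;A)$ on all of $E_N$. By induction, $W^i$ depends on each arm only through its $N$th profile, and is Lipschitz in that profile with constant $\sum a_t$. The same is true with more than two arms.

Substitute $W=W^2+\Delta^+$ in the first line of (2.1) and $W=W^1-\Delta^-$ in the second. The continuation values after one observation on each arm cancel, leaving
$$
\Delta(\cdot,Q;A)=(a_1-a_2)\big(\mu-\mu(Q)\big)+T\Delta^+(\cdot,Q;A^1)+E\Delta^-(\cdot,Q';A^1).\tag{2.2}
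$$
This is the recursion of Berry (1972) and Chattopadhyay [(1994), (2.7)]. For $N=1$, $\Delta=a_1(\mu-\mu(Q))$.

If $g$ is Lipschitz, concave and nondecreasing on $E_n$, the sets $\{g\ge y\}$ are closed, convex and increasing. Hence
$$
Tg^+(u)=\int_0^\infty u\{g\ge y\}\,dy\quad\text{is affine and nondecreasing on }E_{n+1}.\tag{2.3}
$$

PROPOSITION 2.1. *For all $Q$ and $A$, $\Delta(\cdot,Q;A)$ is concave and nondecreasing on $E_N$.*

PROOF (By induction). The case $N=1$ is clear. The first term of (2.2) is affine and nondecreasing because $a_1\ge a_2$. So is the second, by (2.3). The third is concave and nondecreasing because $x\mapsto x^-$ is. □

We next define classes $\mathcal L_n$ of functions on $E_n$, called *tests*. Let $\mathcal L_1=\{\mu\}$. Let $\mathcal L_{n+1}$ consist of the functions
$$
\ell=Tg^+,\qquad g=s+\sum_i p_i\psi_i^-,\qquad \psi_i=s_i+\sum_jp_{ij}\ell_{ij}.\tag{2.4}
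$$
Here $s>0$, the $s_i$ are real, $\ell_{ij}\in\mathcal L_n$, and $(p_i)_i$ and $(p_{ij})_j$ are finite probability vectors. Note that $0\le\ell\le s$. By (2.3) and induction, every test is affine, nondecreasing and 1-Lipschitz. A test is *simple* if every sum in its construction has just one term.

PROPOSITION 2.2. *In $E_n$, $u\ge u'$ if and only if $\ell(u)\ge\ell(u')$ for all $\ell\in\mathcal L_n$. A fixed countable subset of $\mathcal L_n$ suffices.*

PROOF. Tests are nondecreasing, which gives one direction. The converse is trivial for $n=1$. Assume it for $n$, and let $u,u'\in E_{n+1}$ satisfy $u(C)<u'(C)$ for some closed convex increasing $C$. Choose compact sets $C_1\subset C$ and $C_0\subset E_n\setminus C$ with
$$1-u(C_0)<u'(C_1).$$
The closed convex hull $H$ of $C_1$ lies in $C$. It is compact by Mazur's theorem, since Kantorovich duality embeds $E_n$ affinely and isometrically as a closed subset of a Banach space.

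Fix $w\in C_0$. No $z\in H$ satisfies $w\ge z$, so for each $z\in H$ some test in $\mathcal L_n$ is larger at $z$ than at $w$. By compactness, finitely many tests $\ell_1,\dots,\ell_k$ serve for all $z$. The compact convex set
$$\{(\ell_j(z)-\ell_j(w))_{j\le k}:z\in H\}$$
then misses the nonpositive orthant. Separation gives a convex combination $\lambda$ of the $\ell_j$ with $\lambda(w)<\min_H\lambda$. The function $\psi=\lambda-\min_H\lambda$ is nonnegative on $H$ and negative near $w$.

Cover $C_0$ by finitely many such sets $\{\psi_i<0\}$, and take equal weights $p_i$. Then $\sum p_i\psi_i^-$ vanishes on $C_1$ and is at most $-s$ on $C_0$, for some $s>0$. The resulting test (2.4) satisfies
$$\ell(u)\le s\,(1-u(C_0))<s\,u'(C_1)\le\ell(u').$$

For the last assertion, the open sets $\{(u,u'):\ell(u)<\ell(u')\}$ in the separable space $E_n\times E_n$ have a countable subfamily with the same union. □

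We use three kinds of competing arm.

- A *beta arm* has two possible observations and a beta prior on their probabilities. Equivalently, it has a Dirichlet process prior whose parameter has two atoms.
- A *finite prior* is concentrated on finitely many distributions, each with finite support.
- A *tree arm* is a finite rooted tree with transition probabilities and a number $\mu(b)$ at each node $b$. Unless $b$ is a leaf, $\mu(b)$ equals the expectation of $\mu$ at a child of $b$. Selecting the arm at $b$ pays $\mu(b)$ and moves it to a random child, which is observed. Leaves are absorbing.

Tree arms are an auxiliary device. Their profiles are defined as for priors, with the child in place of the posterior, and (2.1) and (2.2) apply to them. The following lemma is proved in the Appendix.

LEMMA 2.1. *For every $N$, the $N$th profile of a tree arm is a limit of $N$th profiles of finite priors.*

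The next result is the central step.

PROPOSITION 2.3. *Let $\ell$ be a test, $\sigma\in\mathbb R$ and $\zeta>0$. Given finitely many priors, there are a finite prior $Q$ and a discount sequence $A$ such that each given prior $\Pi$ satisfies*
$$|\Delta(\Pi,Q;A)-\ell(\Pi)-\sigma|<\zeta .$$
*If $\ell$ is simple, $Q$ can instead be taken to be a beta arm.*

PROOF. If $\ell=\mu$, take $A=(1)$ and $\mu(Q)=-\sigma$. Otherwise $\ell\in\mathcal L_{n+1}$ with $n\ge1$. Put $d=2n-1$ and $\tau=3n$, and define $k(1),\dots,k(\tau)$ by
$$k(3j+1)=k(3j+2)=2j,\qquad k(3j+3)=2j+1 .$$

Arm 2 will be expensive and will offer a small chance of a large prize. We arrange that at stage $t$, if no prize has appeared, it is worth selecting when it has been used fewer than $k(t)$ times, and not when it has been used more often. When it has been used exactly $k(t)$ times the large terms cancel, and (2.2) carries out one operation in the formula for $\ell$.

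*Step 1. A tree and a discount sequence.* Take the formula for $\ell$ apart into a tree with root $\ell$. In the notation of (2.4), the children of a test are the $\psi_i$, with probabilities $p_i$. The children of $\psi_i$ are the $\ell_{ij}$, with probabilities $p_{ij}$. Stop at depth $d$, where each node has the form $s_i+\mu$, and continue each branch from there by single children.

Throughout, $l$ is the depth of the node $b$, and $E_b$ is expectation over its child $b'$. For $l\le d$, let $s_b$ be the additive constant ($s$ or $s_i$) of $b$.

For $l\le d$ we define numbers $\kappa_b$. Once they are defined at depth $l$, let $\kappa_l^*$ be their maximum and put $\eta_b=\kappa_l^*-\kappa_b\ge0$. At even depths and at depth $d$, let $\kappa_b=s_b$. At odd depths $l<d$, let
$$\kappa_b=s_b+\kappa^*_{l+1}+E_b\eta_{b'} .$$
Put $e_1=\sigma$ and $e_{3j+1}=-\kappa^*_{2j}$ for $1\le j<n$. For the other $t\le\tau$, put $e_t=\kappa^*_{k(t)}$.

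Fix an irrational $K>2$ and let
$$\gamma_l=K-\frac1{l+1},\qquad r_l=\frac1{(l+2)(K(l+1)-1)} .$$
Then
$$\gamma_lr_l=\frac1{(l+1)(l+2)}=\gamma_{l+1}-\gamma_l .$$
The numbers $1/r_l$ are irrational and increase by more than 1 at each step. So $L=\lceil1/r_d\rceil$ satisfies
$$1/r_{d-1}<L-1<1/r_d<L.\tag{2.5}$$
The horizon is $N=\tau+L$. Put
$$
\theta_t^0=r_{k(t)}\quad(t<\tau),\qquad \theta^0_\tau=r_dL-1\in(0,r_d),\qquad\theta_t^0=0\quad(\tau<t<N).
$$
For $R>0$, let $\theta_t=\theta_t^0+e_t/(R\gamma_{k(t)})$ if $t\le\tau$, and $\theta_t=0$ if $\tau<t<N$. Define
$$a_1=1,\qquad a_{t+1}=a_t/(1+\theta_t).$$
For large $R$ this sequence is positive and nonincreasing. Finally, put
$$
G_b=R\gamma_lr_l+\begin{cases}\eta_b,&l<d,\\ \eta_b/L,&l=d,\\0,&l>d.\end{cases}
$$

*Step 2. The competing arm.* Cut the tree at depth $N$ and give $b$ the mean $-R\gamma_l$. For $l<N$, let a selection at $b$ lead

- to a prize leaf with mean $-R\gamma_{l+1}+G_b/\varepsilon$, with probability $\varepsilon$;
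- to a loss leaf with mean $-R\gamma_{l+1}-(G_b-R\gamma_lr_l)/\varepsilon$, with probability $\varepsilon$;
- otherwise to a child $b'$, chosen as in Step 1.

The expected new mean is $-R\gamma_{l+1}+R\gamma_lr_l=-R\gamma_l$, so this is a tree arm.

If $\ell$ is simple, the tree of Step 1 is a path and all $\eta_b$ vanish. We may then use instead the beta arm with Dirichlet parameter $\delta_{-KR}+\varepsilon\delta_{-KR+R/\varepsilon}$. Identify the node of depth $l$ with the posterior after $l$ low observations. Its mean tends to $-R\gamma_l$ as $\varepsilon\to0$. With probability $\varepsilon/(l+1+\varepsilon)$ the next observation is high, and leads to a prize state with mean
$$-KR+\frac{R(1+\varepsilon)}{\varepsilon(l+2+\varepsilon)} .$$

In both constructions, the probability of the prize state $v$ times $\mu(v)$ tends to $G_b$. For small $\varepsilon$, all means reachable from $v$ within the horizon are positive. If arm 1 always paid 0, we would therefore have $\Delta(\cdot,v;A^t)=-a_{t+1}\mu(v)$. By the Lipschitz bound, for each fixed $u$,
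$$\Delta(u,v;A^t)=-a_{t+1}\mu(v)+O(1)\qquad(\varepsilon\to0).$$
The same comparison shows that $\Delta^-$ stays bounded at a loss leaf.

Backward induction in (2.2) now shows that the limits
$$f_{b,t}=\lim_{\varepsilon\to0}\Delta(\cdot,b;A^{t-1})/a_t,\qquad l<t\le N,$$
exist, with $f_{b,N}=\mu+R\gamma_l$ and
$$
(1+\theta_t)f_{b,t}=\theta_t(\mu+R\gamma_l)-G_b+Tf^+_{b,t+1}+E_bf^-_{b',t+1}.\tag{2.6}
$$
These functions are $2N$-Lipschitz, uniformly in $R$.

*Step 3. Signs for large $R$.* By (2.6), $f_{b,t}/R$ tends to a constant $\phi_{b,t}$ as $R\to\infty$, where $\phi_{b,N}=\gamma_l$ and
$$
(1+\theta^0_t)\phi_{b,t}=\gamma_l(\theta_t^0-r_l)+\phi^+_{b,t+1}+E_b\phi^-_{b',t+1}.\tag{2.7}
$$
We claim that, for $t\le\tau$,
$$
\phi_{b,t}>0\ \text{ if }l>k(t),\qquad \phi_{b,t}<0\ \text{ if }l<k(t).\tag{2.8}
$$

For $l\ge d$ and $t>\tau$, backward induction and (2.5) give
$$\phi_{b,t}=\gamma_l\big(1-r_l(N-t)\big)>0.\tag{2.9}$$
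Hence $(1+\theta_\tau^0)\phi_{b,\tau}=\gamma_lL(r_d-r_l)$, which is positive for $l>d=k(\tau)$. If $t<\tau$ and $l>k(t)$, then $\theta_t^0>r_l$ and $l+1>k(t+1)$. The first half of (2.8) follows by backward induction in (2.7).

For $l<d$ and $\tau<t<N$, we have $\phi_{b,t}\le\phi^+_{b,t+1}-\gamma_lr_l$. By (2.5),
$$\phi_{b,\tau+1}\le\gamma_l\max\{1-r_l(L-1),\,-r_l\}<0 .$$
If $t\le\tau$ and $l<k(t)$, then $\theta_t^0<r_l$. Since $k$ is nondecreasing, the second half of (2.8) also follows by backward induction.

*Step 4. The case $l=k(t)$.* Let $R\to\infty$. First take $l=d$. For $t>\tau$, (2.9) shows that the negative parts of $f_{b,t}$ and $f_{b',t}$ tend to zero. So (2.6) gives
$$f_{b,\tau+1}=\mu+R\gamma_d-(L-1)G_b+o(1).$$
One more step gives
$$
(1+\theta_\tau)(f_{b,\tau}-\mu)=(1+\theta_\tau)R\gamma_d-LG_b+o(1)=e_\tau-\eta_b+o(1).
$$
Thus $f_{b,\tau}$ tends to $f^*_{b,\tau}=\mu+s_b/(1+\theta^0_\tau)$.

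Next let $t<\tau$ and $l=k(t)$. Then $\theta_tR\gamma_l-G_b=e_t-\eta_b$. By (2.8), the last term of (2.6) tends to zero if $k(t+1)=l$, and the term before it tends to zero if $k(t+1)=l+1$. By backward induction, $f_{b,t}$ has a finite limit $f_{b,t}^*$, and
$$
(1+\theta_t^0)f^*_{b,t}=\theta_t^0\mu+
\begin{cases}
e_t-\eta_b+T(f^*_{b,t+1})^+,&k(t+1)=l,\\[2pt]
\kappa_b+E_b(f^*_{b',t+1})^-,&k(t+1)=l+1.
\end{cases}\tag{2.10}
$$

Now let $K\to\infty$. All $\theta_t^0$ tend to zero, and nothing else in the finite system (2.10) depends on $K$. Working up from depth $d$, we identify the limits of the $f^*_{b,t}$.

- At a node $\psi_i$ of odd depth, the limit is $\psi_i$. This has just been shown at depth $d$.
- At a node $\ell_b=Tg^+$ of depth $2j$, the limit at stage $3j+2$ is then $g$. At stage $3j+1$ it is $\ell_b+e_{3j+1}-\eta_b$.
- If $j\ge1$, this last function is $\ell_b-\kappa^*_{2j}-\eta_b$. It is nonpositive because $\ell_b\le s_b\le\kappa_{2j}^*$, so it equals its negative part. The definition of $\kappa$ at depth $2j-1$ cancels the added constants, which proves the first statement at that depth.

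At the root $\eta_b=0$, so the limit at stage 1 is $\ell+\sigma$. Choose $K$ large, then $R$ large, then $\varepsilon$ small. In the tree construction, finally replace the tree arm by a finite prior using Lemma 2.1. □

THEOREM 2.1. *For any priors $\Pi$ and $\Pi'$ with finite means, the following are equivalent:*

(a) $\Pi\succeq\Pi'$;

(b) $\Delta(\Pi,Q;A)\ge\Delta(\Pi',Q;A)$ *for all $Q$ and $A$;*

(c) $\rho_n(\Pi)\ge\rho_n(\Pi')$ *for all $n$.*

*If they fail, there is a reversal in which $Q$ is a finite prior.*

PROOF. Proposition 2.1 shows that (c) implies (b), and (b) clearly implies (a). If (c) fails, Proposition 2.2 gives a test with $\ell(\Pi)<\ell(\Pi')$. Choose $-\sigma$ strictly between these numbers and apply Proposition 2.3. □

EXAMPLE 2.1. The word "convex" matters in Definition 2. In $E_2$ let $w_1=\delta_0$, $w_2=\frac12(\delta_{-1}+\delta_1)$ and $w_3=\delta_1$. Let $u'$ be uniform on $\{w_1,w_2\}$, and let $u$ be uniform on $\{\frac12(w_1+w_2),w_3\}$.

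A convex increasing set containing one of $w_1,w_2$ contains $w_3$. If it contains both, it also contains their average. Hence $u\ge u'$. But the average dominates neither $w_1$ nor $w_2$, so $u$ and $u'$ have no ordered coupling.

COROLLARY 2.1. *If $\Pi\succeq\Pi'$ and $\mu(\Pi)=\mu(\Pi')$, then $\rho_n(\Pi)=\rho_n(\Pi')$ for all $n$.*

PROOF. We show that $u\ge u'$ and $\mu(u)=\mu(u')$ imply $u=u'$. This is trivial in $E_1$. In $E_2$ it is a standard property of the usual stochastic order. Assume it in $E_n$, where $n\ge2$, and let $u,u'\in E_{n+1}$.

Let $\lambda$ be a nonnegative combination of tests in $\mathcal L_n$. The sets $\{\lambda\ge y\}$ are closed, convex and increasing, so $\lambda$ is stochastically larger under $u$ than under $u'$.

Consider the mixtures $v=\int w\,u(dw)$ and $v'=\int w\,u'(dw)$ in $E_n$. They have equal means, and $\lambda(v)=\int\lambda\,du\ge\int\lambda\,du'=\lambda(v')$. By Proposition 2.2 and the induction hypothesis, $v=v'$. So $\lambda$ has the same mean under $u$ and $u'$, and therefore the same law.

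Every finite vector of tests thus has the same Laplace transform, and hence the same law, under $u$ and $u'$. If the countably many tests of Proposition 2.2 agree at $w$ and $w'$, then $w\ge w'\ge w$, so $w=w'$ by the induction hypothesis. These tests separate points, and so they generate the Borel sets of $E_n$. Hence $u=u'$. □

## 3. Break-even observations.

In this section each prior comes with a Borel set $S\subset\mathbb R$ of possible observations and a measurable choice of posterior $\Pi_h$ for every finite history $h$ from $S$. We assume that $\Pi_h$ has a finite mean, that its predictive distribution $F_h$ is carried by $S$, and that $x\mapsto\Pi_{hx}$ is a version of its posterior. The usual updating formulas provide such choices.

Say that $\Pi$ *has break-even observations* if, for all $h$, $Q$ and $A$, there is a $c\in[-\infty,\infty]$ such that, for $x\in S$,
$$
\Delta(\Pi_{hx},Q;A)\ge0\ \text{ if }x>c,\qquad \Delta(\Pi_{hx},Q;A)\le0\ \text{ if }x<c .
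$$
Such a $c$ exists exactly when $(Q,A)$ is not a reversal for any pair $(\Pi_{hx},\Pi_{hx'})$ with $x>x'$. In that case one can take $c=\inf\{x:\Delta(\Pi_{hx},Q;A)>0\}$.

Let $V_1,V_2,\dots$ be independent and uniform on $(0,1)$. Generate the observations and posterior means of $\Pi$ by
$$
X_{k+1}=F^{-1}_{X_1\cdots X_k}(V_{k+1}),\qquad m_k(\Pi)=\mu(\Pi_{X_1\cdots X_k}),\qquad k\ge0 .
$$
Write $\Pi\succeq_q\Pi'$ if, with the same $V$'s used for both priors, $m_k(\Pi)\ge m_k(\Pi')$ almost surely for all $k$.

PROPOSITION 3.1. (i) *If $\Pi\succeq_q\Pi'$, then $\Pi\succeq\Pi'$.*

(ii) *Suppose that, for every simple test $\ell$, we have $\ell(\Pi)\ge\ell(\Pi')$, and that $\ell(\Pi_{hx})$ and $\ell(\Pi'_{hx})$ are nondecreasing in $x$ for every $h$. Then $\Pi\succeq_q\Pi'$.*

PROOF. (i) We have
$$Tg^+(\Pi_{X_1\cdots X_k})=E\big[g^+(\Pi_{X_1\cdots X_{k+1}})\mid V_1,\dots,V_k\big].$$
By induction on $n$, the values of each test in $\mathcal L_n$ along the two sequences of posteriors are almost surely ordered at every $k$. Take $k=0$ and apply Proposition 2.2 and Theorem 2.1.

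(ii) If $\ell$ is simple, so is $T(s+(\ell-y)^-)^+$. Divide by $s$ and let $s\downarrow0$. This shows that $\ell(\Pi_{X_1})$ is stochastically larger than $\ell(\Pi'_{X_1'})$.

Both variables are nondecreasing functions of $V_1$ off a null set, so each agrees almost everywhere with its quantile function. They are therefore almost surely ordered. This holds simultaneously for all simple tests with rational constants, and by continuity for all simple tests.

The pair $(\Pi_{X_1},\Pi'_{X'_1})$ thus almost surely satisfies the hypotheses again. Iterate, and use the fact that $\mu$ is a simple test. □

THEOREM 3.1. *The following are equivalent:*

(a) *$\Pi$ has break-even observations;*

(b) *$\Pi$ has break-even observations when $Q$ is restricted to beta arms;*

(c) *$\Pi_{hx}\succeq_q\Pi_{hx'}$ for every history $h$ and all $x>x'$ in $S$.*

*When they hold, $\Delta(\Pi_{hx},Q;A)$ is nondecreasing in $x$.*

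*If $\Pi$ and $\Pi'$ both have break-even observations, then $\Pi\succeq\Pi'$ if and only if $\Pi\succeq_q\Pi'$. When this relation fails, there is a reversal in which $Q$ is a beta arm.*

PROOF. Clearly (a) implies (b). Under (b), $\ell(\Pi_{hx})$ is nondecreasing in $x$ for each simple test, since otherwise Proposition 2.3 would give a reversal with a beta arm. Proposition 3.1(ii), applied to $\Pi_{hx}$ and $\Pi_{hx'}$, gives (c). Under (c), Proposition 3.1(i) and Theorem 2.1 give the monotonicity of $\Delta$, and hence (a).

Now let both priors have break-even observations. If no beta arm gives a reversal for $(\Pi,\Pi')$, then $\ell(\Pi)\ge\ell(\Pi')$ for all simple tests, by Proposition 2.3. Proposition 3.1(ii) gives $\Pi\succeq_q\Pi'$, and part (i) completes the equivalence. □

Condition (c) holds if $F_h$ is stochastically nondecreasing in each coordinate of $h$, because the two generated sequences then stay ordered term by term.

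This covers the Dirichlet process $D(\alpha)$ of Ferguson (1973), for which $F_h$ is proportional to $\alpha+\sum\delta_{x_i}$. Here $\alpha$ is a finite nonnull measure on $\mathbb R$ with finite first moment. We can now find all comparisons within this family.

THEOREM 3.2. *$D(\alpha)\succeq D(\alpha')$ if and only if*
$$
\alpha(-\infty,x]\le\alpha'(-\infty,x]\quad\text{and}\quad\alpha(x,\infty)\ge\alpha'(x,\infty)\tag{3.1}
$$
*for every $x$ with $\alpha(-\infty,x]>0$ and $\alpha'(x,\infty)>0$. Otherwise there is a reversal in which the competing arm also has a Dirichlet process prior.*

PROOF. By Theorem 3.1 it is enough to characterize $\succeq_q$. Let $F$ and $F'$ denote the current predictive distribution functions.

The stated condition gives $F\le F'$, so $X_1\ge X_1'$. Adding these observations preserves (3.1). It also creates no new points $x$ at which (3.1) is required, since $F(x)=0$ forces $X_1>x$ and $F'(x)=1$ forces $X_1'\le x$. Thus $F\le F'$ at every stage, and the means are ordered.

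Conversely, suppose that (3.1) fails at a required point $x$. Then $F(x)>0$ and $F'(x)<1$ at every stage. As long as $F(x)\le F'(x)$, there is positive probability that both new observations are at most $x$, and positive probability that both exceed $x$.

If $\alpha(x,\infty)<\alpha'(x,\infty)$, sufficiently many steps of the first kind produce $F(x)>F'(x)$. If $\alpha(-\infty,x]>\alpha'(-\infty,x]$, sufficiently many steps of the second kind do so. In either case a state with $F(x)>F'(x)$ is reached with positive probability.

In such a state, right continuity gives a $y>x$ with $F(x)>F'(y)$. A value of $V$ between these two numbers produces $X\le x<y<X'$ and preserves the inequality $F(x)>F'(y)$. After enough such steps, the first posterior mean is below $(x+y)/2$ and the second is above it. So $\succeq_q$ fails. □

If $\alpha$ and $\alpha'$ both have support $\mathbb R$, condition (3.1) says that the prior weights are equal and the prior guesses are stochastically ordered. For any nondegenerate $F$ and any $M\ne M'$, the priors $D(MF)$ and $D(M'F)$ are incomparable. The next example shows this effect with the discount sequence used in Chattopadhyay's tables.

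EXAMPLE 3.1. Let $A=(1,1,1)$. Let arm $i$ have prior $D(M_iF_i)$, with $F_1$ uniform on $\{-4,4\}$ and $F_2$ uniform on $\{-73,0,24\}$. Let $M_2\to0$, so that one observation reveals arm 2.

After an initial selection of arm 1, its mean $y$ lies in $(-4,4)$. Continuing is worth $2y$, while switching is worth $(-25+y+y^+)/3<2y$. Hence $W^1=0$. Also
$$
W^2=-\frac{49}3+\frac13\Big(48+\frac2{M_1+1}\Big),\qquad\text{so}\qquad \Delta=\frac{M_1-1}{3(M_1+1)} .
$$
Arm 1 is selected when it is well known ($M_1>1$) and rejected when it is little known ($M_1<1$).

EXAMPLE 3.2. Monotonicity of the posterior mean in the observations does not ensure break-even observations. Take normal observations with unknown mean and variance, and a normal–inverse-gamma prior centered at 0 with $E|X_1|<\infty$. The posterior mean is an increasing linear function of the observations. However,
$$m_1(\Pi_x)=c_1x+(c_2+c_3x^2)^{1/2}\,t(V_1),$$
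where the $c_i$ are positive and $t$ is a Student quantile function. If $x<0$, then $m_1(\Pi_x)>m_1(\Pi_0)$ for $V_1$ near 1. By Theorem 3.1, break-even observations fail to exist against some beta arm.

EXAMPLE 3.3. Consider a Pólya tree on $[0,1)$ with dyadic cells $B_\omega$ and parameters $\alpha_\omega$ [Lavine (1992)]. Put $s_\omega=\alpha_{\omega0}+\alpha_{\omega1}$. If $s_\omega\ge\alpha_\omega$ for every nonempty string $\omega$, the prior has break-even observations. Equality gives the Dirichlet process. The usual choice $\alpha_\omega=c|\omega|^2$, which gives a prior on densities, also qualifies.

The hypothesis is preserved by updating, and the posterior is symmetric in the observations. So it is enough to show that the predictive distribution $F_x$ after one observation is stochastically nondecreasing in $x$. Let $F$ be the prior predictive distribution. For $x\in B_\omega$ put
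$$D_\omega=(s_\omega+1)F_x(\cdot\mid B_\omega)-s_\omega F(\cdot\mid B_\omega).$$
If $B_\nu$ is the half of $B_\omega$ containing $x$, the updating rule gives
$$D_\omega=\frac{(s_\nu-\alpha_\nu)F(\cdot\mid B_\nu)+(\alpha_\nu+1)D_\nu}{s_\nu+1}.$$
Restrict all measures to the cells of a fixed deep level. Backward induction shows that $D_\omega$ is a probability carried by $B_\nu$.

For $x'<x$, take the smallest cell containing both points. The two measures $D_\omega$ are carried by its left and right halves, so they are stochastically ordered. The recursion carries this order up to the root, and hence to $F_{x'}$ and $F_x$.

## 4. Three arms.

Priors with the same profiles are interchangeable in any bandit. With three arms, this is the only comparison that holds against all competitors.

THEOREM 4.1. *Suppose that $\rho_n(\Pi)\ne\rho_n(\Pi')$ for some $n$. Then there are finite priors for arms 2 and 3, and a discount sequence, such that arm 1 is uniquely optimal when its prior is $\Pi'$ and is not optimal when its prior is $\Pi$.*

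PROOF. If $\mu(\Pi)\le\mu(\Pi')$, Theorem 2.1 and Corollary 2.1 give a two-armed reversal. Add a third arm paying the constant $-R$. As $R\to\infty$, $W^1$ and $W^2$ tend to their two-armed values and $W^3\to-\infty$.

Now suppose that $\mu(\Pi')<\lambda<\mu(\Pi)$. Let $A=(2,1,1,1,1)$ and take the following tree arms.

- Arm 2 has mean $-5$. Its first selection leads to a leaf of mean $20/9$ with probability $0.9$, and otherwise to one of mean $-70$.
- Arm 3 has mean $-1$. Its first selection reveals nothing. Its second leads to a leaf of mean $40/3$ with probability $0.1$, and otherwise to one of mean $-70/27$.

First let arm 1 pay 0. If arm 2 is first selected at stage $t$, its conditional expected contribution is at most $-5a_t+2(5-t)$. This is 1 for $t=2$ and negative otherwise.

If the first two selections of arm 3 occur at stages $s<t$, its conditional expected contribution is at most $-a_s-a_t+\frac43(5-t)$. This is 1 for $(s,t)=(1,2)$, is $2/3$ for $(2,3)$, and is negative otherwise. A single selection of arm 3 contributes a negative amount.

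Every positive bound requires stage 2. So the value is 1, and there are exactly two optimal strategies. One selects arm 1 and then arm 2. The other selects arm 3 twice. Each then stays at a positive leaf, or else uses arm 1 to the end. The expected total discount weight spent on arm 1 is $2.3$ for the first strategy and $2.7$ for the second.

Replace each mean $y$ in the two trees by $\lambda+Ry$, and let arm 1 be arbitrary. By the Lipschitz bound, each $W^i$ in each state is $R$ times its former value plus $O(1)$. In every state reached after stage 1 by either strategy above, the former optimal choice was unique. Backward induction therefore gives, as $R\to\infty$,
$$
W^1-6\lambda-R\to2.3(\mu-\lambda),\qquad W^3-6\lambda-R\to2.7(\mu-\lambda),\qquad W^2-R\to-\infty .
$$
For large $R$, arm 1 is uniquely optimal under $\Pi'$ and arm 3 is uniquely optimal under $\Pi$. Lemma 2.1 replaces the trees by finite priors. □

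In particular, for any Dirichlet arm and any $x>x'$, there is a three-armed bandit in which one must stay with that arm after observing $x'$ and leave it after observing $x$.

## APPENDIX

**Proof of Lemma 2.1.** We use the secret sharing scheme of Shamir (1979) to make exchangeable observations disclose a path through the tree one step at a time.

Prolong the leaves by single children so that all have the same depth $D\ge N$. Let $\xi_0,\xi_1,\dots,\xi_D$ be the random path from the root. For a large prime $q$, label the nodes by distinct elements of the field $\mathbb F_q$. For $1\le k\le D$, let $P_k$ be a polynomial over $\mathbb F_q$ of degree at most $k-1$ with $P_k(0)=\xi_k$. All other coefficients are uniform, and independent of each other and of the path.

Given the polynomials, let the observations be i.i.d. as follows. With probability $1/q$ the observation is $q\mu(\xi_D)$. Otherwise it is
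$$\chi\big(U,P_1(U),\dots,P_D(U)\big),$$
where $U$ is uniform on $\mathbb F_q\setminus\{0\}$ and $\chi$ is a fixed injection into $(0,1/q)$ that avoids the numbers $q\mu(b)$. This defines a finite prior $Q$. The mean of the distribution just described is within $1/q$ of $\mu(\xi_D)$. All posterior means are therefore bounded uniformly in $q$, and all $k$th posterior profiles lie in a fixed bounded subset of $E_k$.

Call a history $h$ of length $l<N$ *regular* if all its observations are of the second kind and have distinct values of $U$. Such a history determines $P_1,\dots,P_l$, and hence $\xi_1,\dots,\xi_l$. For $k>l$, the values of $P_k$ at $l$ distinct nonzero points are uniform on $\mathbb F_q^l$, independently of the path and of the other polynomials.

Given a regular $h$, the path thus has its original law conditioned on $\xi_1,\dots,\xi_l$. In particular,
$$|\mu(Q_h)-\mu(\xi_l)|\le1/q .$$
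The next observation keeps the history regular with probability $1-O(1/q)$, independently of the path, and it then reveals $\xi_{l+1}$.

Couple this step with the step of the tree arm from $\xi_l$ to $\xi_{l+1}$. Induction on $k$ shows that the distance between $\rho_k(Q_h)$ and $\rho_k(\xi_l)$ is $O(1/q)$, uniformly over regular histories with $l+k\le N$. Take $l=0$ and $k=N$, and let $q\to\infty$. □
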